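# POLYLOGARITHMICALLY MANY MEASUREMENTS SUFFICE FOR $l_q$ $(0<q<1)$ SYNTHESIS AT FIXED SPARSITY AND BOUNDED CIRCUIT IMBALANCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many linear measurements $l_q$-synthesis needs to recover every signal that is $k$-sparse in a real dictionary $D$, when linear dependencies in $D$ may make the coefficients unrecoverable. Fix $0<q<1$, the sparsity $k$, and a bound on the circuit imbalance of $D$, which is the largest ratio between two coefficients of a minimal linear relation among the atoms. We prove that a sensing matrix adapted to $D$, with a number of rows polylogarithmic in the number of atoms, gives exact and stable recovery. No incoherence, spark or null space condition is imposed on $D$. For integer dictionaries with bounded maximal minors, including all totally unimodular ones, and fixed $k\ge2$, the least number of measurements has exact order $\log N$, where $N$ is the number of directions of atoms. These upper bounds fail at $q=1$: for some totally unimodular dictionaries in $\mathbb R^d$, $l_1$-synthesis needs all $d$ measurements already for $k=2$. Our general bounds are not polynomial in $k$. For totally unimodular dictionaries with boundedly many nonzero entries per column, $k^{O_q(1)}\log d$ Gaussian measurements suffice.

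**Key words:** *compressed sensing, $l_q$-synthesis, null space property, circuit imbalance, totally unimodular dictionary*

**Mathematics Subject Classification:** *94A12, 90C26, 05B35*

## 1 Introduction

In compressed sensing, a signal $x_0\in\mathbb R^d$ is to be reconstructed from $m\ll d$ measurements $y=Ax_0+e$ with $\|e\|_2\le\epsilon$. If $x_0$ has at most $k$ nonzero entries, the standard decoder is
$$\min_x\|x\|_q^q\quad\text{subject to}\quad\|Ax-y\|_2\le\epsilon,\tag{1.1}$$
where $0<q\le1$. The null space property (NSP) characterizes exact recovery by (1.1), and the restricted isometry property (RIP) is a sufficient condition. For each fixed $q$, and $k\ge2$, the number of measurements needed has order $k\log(ed/k)$ [4, 11, 12, 13]. So for signals sparse in a basis, taking $q<1$ saves at most a factor depending on $q$.

Many signals are instead sparse in a redundant dictionary $D\in\mathbb R^{d\times n}$, meaning that $x_0=Dz_0$ with $z_0$ sparse. The $l_q$-synthesis method returns $\hat x=D\hat z$, where $\hat z$ solves
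$$\min_z\|z\|_q^q\quad\text{subject to}\quad\|ADz-y\|_2\le\epsilon.\tag{1.2}$$
Only the signal is wanted, so $\hat z$ may differ from $z_0$. Chen, Wang and Wang [7] characterized exact recovery for $q=1$ by a dictionary null space property. Wu and Zhong [21] treated $0<q\le1$ through the corresponding property $D$-NSP$_q$. These characterizations do not say which dictionaries admit such a matrix with few rows, how to design it, or how few rows are possible. For $q=1$, these questions are raised in [7, Section 4.1] and [6, Section 1].

The uniform bounds in [19, 5, 1] assume an RIP or NSP for $D$ itself, and they recover the coefficients. This excludes short linear relations among the atoms. The coherent examples in [7] are obtained by appending repeated atoms, or short combinations of atoms, to an incoherent dictionary. Giryes and Elad [14] allow arbitrary dependencies, but their guarantees are for $l_0$-minimization. März, Boyer, Kahn and Weiss [18] also allow them, and describe the sampling rate of $l_1$-synthesis for one signal at a time by a conic mean width. The dictionary RIP gives guarantees for analysis methods when $D^Tx_0$ is nearly sparse [3, 17], but does not guarantee success of $l_1$-synthesis [6, Theorem 3.10]. For graph incidence matrices, recovery of coefficients is studied in [22].

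We answer the questions above for a class of dictionaries in which short relations are allowed in any number. We only require that the coefficients in each minimal relation have comparable sizes. Their largest ratio is the *circuit imbalance* $\chi(D)$, a condition number from linear programming [8, 10]. It equals $1$ for totally unimodular matrices, that is, matrices whose minors are all $0$ or $\pm1$. Examples are incidence matrices of directed graphs and the dictionary of indicators of all intervals of $\{1,\dots,d\}$. The latter has spark $3$ and coherence tending to $1$.

Let $m_q(D,k)$ be the least number of rows of a matrix with the $D$-NSP$_q$ of order $k$. Let $N\le n$ be the number of lines spanned by atoms of $D$. For fixed $0<q<1$ and $k\ge2$ we prove the following.

1. If $\chi(D)\le\chi$, then $m_q(D,k)\le C(\log_2 2d)^C\log 2N$, where $C=C(q,k,\chi)$.
2. If $D$ is an integer matrix whose $d\times d$ minors are bounded in modulus by $b$, then $c\log N\le m_q(D,k)\le C\log 2N$, where $c,C>0$ depend only on $q,k,b$.
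3. If $D$ is totally unimodular with boundedly many nonzero entries per column, then $k^{O_q(1)}\log d$ Gaussian measurements suffice.

Recovery is stable in each case. In contrast, there is a graph incidence matrix with $m_1(D,2)=d$. Thus with dependent atoms, replacing $q=1$ by any fixed $q<1$ can reduce the number of measurements exponentially. Some bound on $\chi(D)$ is necessary for such results. To our knowledge, no sublinear bound on $m_q(D,k)$ was known for these classes. All statements concern global minimizers of (1.2), and we make no claim about the cost of computing them.

The proof has two independent parts. First, strict concavity along the minimal relations shows that any competitor to a sparse signal differs from it by a compressible signal. Second, we construct a Euclidean seminorm that is bounded on the atoms and bounded below on compressible signals. A random projection then gives the sensing matrix.

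Section 2 fixes notation and constructs the seminorm. Section 3 contains the recovery theorems and lower bounds. Section 4 states what remains open.

## 2 Preliminaries

Throughout, $D\in\mathbb R^{d\times n}$ has rank $d$ and columns $d_1,\dots,d_n$, called atoms. They need not have unit length. An index set is *independent*, or a *basis*, if the corresponding atoms are. A vector in $\mathbb R^n$ is *basic* if its support is independent. A *flat* is a subspace spanned by atoms.

We write $D_J$ for the submatrix with columns in $J$, and $z_J$ for the vector that agrees with $z$ on $J$ and vanishes elsewhere. Let $D\Sigma_k=\{Dz:\|z\|_0\le k\}$ and $\sigma_k(z)=\min_{|T|\le k}\|z_{T^c}\|_q$. Put
$$F_q(x)=\min\{\|z\|_q^q:Dz=x\}.$$
A minimizer is a *minimal representation* of $x$. The function $F_q$ is subadditive, $F_1$ is a norm, and
$$F_1(x)\le F_q(x)^{1/q},\qquad \|x\|_2\le\Big(\max_i\|d_i\|_2\Big)F_1(x).\tag{2.1}$$
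The symbol $\operatorname{dist}$ always refers to the norm $F_1$.

We use two elementary inequalities for $0<q<1$. If $J$ indexes the $s$ largest entries of $t$ in modulus, then
$$\|t_{J^c}\|_1\le s^{1-1/q}\|t\|_q.\tag{2.2}$$
Also, $\|t\|_1\le\|t\|_\infty^{1-q}\|t\|_q^q$ and $X^{1-q}Y^q\le X+Y$ give, for every $b>0$,
$$b\|t\|_1^q\le\tfrac12\|t\|_q^q+(2b)^{1/(1-q)}\|t\|_\infty^q.\tag{2.3}$$

**Definition 2.1** ([7, 21]). A matrix $A$ has the $D$-NSP$_q$ of order $k$ if $F_q(Dv_T)<\|v_{T^c}\|_q^q$ whenever $|T|\le k$ and $Dv\in\ker A\setminus\{0\}$.

By [21, Theorem 3.1], this is equivalent to exact recovery of all of $D\Sigma_k$ by (1.2) with $\epsilon=0$, that is, to
$$F_q(x+h)>F_q(x)\qquad\text{for all }x\in D\Sigma_k,\ h\in\ker A\setminus\{0\}.\tag{2.4}$$

**Definition 2.2.** Let $\Gamma(D)$ be the set of entries of the matrices $D_B^{-1}D$, as $B$ ranges over all bases. The *circuit imbalance* of $D$ is $\chi(D)=\max\{|\gamma|:\gamma\in\Gamma(D)\}$.

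This is the parameter described in the introduction, because every minimal relation expresses any one of its atoms in a basis containing the others. If $D$ is an integer matrix with maximal minors bounded by $b$, Cramer's rule gives
$$\Gamma(D)\subseteq\{i/j:\ i,j\in\mathbb Z,\ |i|\le b,\ 1\le j\le b\}.\tag{2.5}$$

**Lemma 2.3.** *Suppose $\chi(D)\le\chi$.*

(i) *Every nonzero element of $\Gamma(D)$ has modulus in $[1/\chi,\chi]$.*

(ii) *If $u$ is basic, then $\|u\|_\infty\le\chi F_1(Du)$.*

(iii) *If $u$ is basic and $\|u\|_0\le s$, then $\|u\|_\infty\le s\chi\|D_B^{-1}Du\|_\infty$ for every basis $B$.*

(iv) *If $V$ is a proper flat, the images of the atoms in $\mathbb R^d/V$ form a dictionary of circuit imbalance at most $\chi$. Its norm $F_1$ is $\operatorname{dist}(\cdot,V)$.*

(v) *If $0<q<1$, every minimal representation is basic.*

*Proof.* (i) By Cramer's rule, these moduli are the ratios $|\det D_{B'}/\det D_B|$ for bases differing in at most one element. This set of ratios is closed under reciprocals.

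(ii) Extend the support of $u$ to a basis $B$. If $Dv=Du$, the entries of $u$ on $B$ are those of $D_B^{-1}Dv$, so they are at most $\chi\|v\|_1$ in modulus.

(iii) Complete $J=\operatorname{supp}u$ to a basis by adding a set $B'\subseteq B$ of size $d-|J|$. In this new basis, the coordinate functional of $j\in J$ vanishes on the atoms of $B'$. It is bounded by $\chi$ on the other $|J|$ atoms of $B$. Apply it to the expansion of $Du$ in the basis $B$.

(iv) A basis of the quotient, together with a basis of $V$ made of atoms, is a basis $B$ of $\mathbb R^d$. The coordinates in the quotient are given by rows of $D_B^{-1}D$. The statement about the norm follows from the definition.

(v) If a nonzero $v\in\ker D$ is supported in $\operatorname{supp}z$, then $\zeta\mapsto\|z+\zeta v\|_q^q$ is strictly concave near $0$. Hence $z$ is not minimal. □

**Definition 2.4.** For a positive semidefinite matrix $M$, put $\|h\|_M^2=h^TMh$. We call $M$, or its seminorm, *normalized* if $\|d_i\|_M\le1$ for all $i$. A normalized $M$ is an *$(s,\kappa)$-form*, where $\kappa>0$, if
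$$\|Du\|_M^2\ge\kappa\|u\|_2^2\qquad\text{for all basic }u\text{ with }\|u\|_0\le s.$$

We next define an operation on normalized matrices. Let $\mathcal E$ be the finite set of rows of the matrices $\pm D_B^{-1}$. The nonzero vectors of minimal support in the row space of $D$ are the multiples of the vectors $D^Ta$, $a\in\mathcal E$.

The conformal decomposition theorem [20] states that every vector in a subspace of $\mathbb R^n$ is a sum of vectors of minimal support in that subspace, with no cancellation in any coordinate. Hence each $g\in\mathbb R^d$ has weights $\lambda_a(g)\ge0$ such that
$$g=\sum_{a\in\mathcal E}\lambda_a(g)\,a,\qquad\sum_{a\in\mathcal E}\lambda_a(g)\,|\langle a,d_i\rangle|=|\langle g,d_i\rangle|\quad(1\le i\le n).\tag{2.6}$$
We take the weights of least Euclidean norm. They are semialgebraic, hence Borel, functions of $g$.

Suppose $\chi(D)\le\chi$ and $M$ is normalized. Let $g$ be a centered Gaussian vector with covariance $M$, and define $M^\sharp$ by
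$$\|h\|_{M^\sharp}^2=\frac1\chi\,\mathbb E\sum_{a\in\mathcal E}\lambda_a(g)\langle a,h\rangle^2.\tag{2.7}$$
By (2.6), $\|d_i\|_{M^\sharp}^2\le\mathbb E|\langle g,d_i\rangle|\le1$, so $M^\sharp$ is normalized. For graphs, this operation corresponds to a classical fact: a Euclidean metric is a nonnegative combination of cut metrics, so its square root is again Euclidean [9].

**Lemma 2.5.** *For every finite set $\Gamma\subset\mathbb R$ and every $s\ge1$ there is $\kappa(s,\Gamma)>0$ such that every dictionary with $\Gamma(D)\subseteq\Gamma$ has an $(s,\kappa(s,\Gamma))$-form.*

*Proof.* We may assume $\Gamma=-\Gamma$. Put $\chi=\max\Gamma$. Since the atoms span $\mathbb R^d$, the normalized matrices form a compact set. It contains a positive definite matrix. So there is a largest $\kappa>0$ for which an $(s,\kappa)$-form $M$ exists.

For $r\le s$, only finitely many bases of $\mathbb R^r$ consist of vectors from $\Gamma^r$. Hence there is $\gamma=\gamma(s,\Gamma)>0$ such that, for each unit vector $u$, each of these bases contains a vector $p$ with $|\langle p,u\rangle|\ge\gamma$.

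Let $J$ be independent with $|J|\le s$, and let $u$ be a unit vector supported on $J$. The vectors $p\in\Gamma^J$ with $|\langle p,u\rangle|<\gamma$ do not span $\mathbb R^J$. They are therefore orthogonal to a common unit vector $v\in\mathbb R^J$. Consequently
$$\langle p,u\rangle^2\ge\frac{\gamma^2}{\sqrt s\,\chi}|\langle p,v\rangle|\qquad\text{for all }p\in\Gamma^J.$$
Apply this to $p=(\langle a,d_j\rangle)_{j\in J}$. By (2.6) and (2.7),
$$\|Du\|_{M^\sharp}^2\ge\frac{\gamma^2}{\sqrt s\,\chi^2}\,\mathbb E|\langle g,Dv\rangle|=\frac{\gamma^2}{\sqrt s\,\chi^2}\sqrt{\frac2\pi}\,\|Dv\|_M\ge\frac{\gamma^2}{\sqrt s\,\chi^2}\sqrt{\frac{2\kappa}\pi}.$$
The last expression does not depend on $J$ or $u$, so by maximality it is at most $\kappa$. Thus $\kappa\ge2\gamma^4/(\pi s\chi^4)$. □

When only $\chi(D)$ is bounded, the gap $\gamma$ is not available. We use volumes instead, halving the dimension at each step.

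**Lemma 2.6.** *Suppose $\chi(D)\le\chi$, and put $K_0=s^3\chi^2(e\chi^2)^s$. There are a normalized Euclidean norm $|\cdot|$ and a flat $V$ of codimension at most $d/2$ such that*
$$F_1(h)\le K_0\big(|h|+\operatorname{dist}(h,V)\big)\qquad\text{for all }h\in D\Sigma_s.$$

*Proof.* By John's theorem [2], there are an inner product and weights $\mu_i\ge0$ with
$$|d_i|\le1,\qquad\sum_i\mu_i\,d_i\otimes d_i=\mathrm{Id},\qquad\sum_i\mu_i=d.$$
For independent $I$, let $\operatorname{vol}(I)$ be the $|I|$-dimensional volume of the parallelepiped spanned by its atoms, with $\operatorname{vol}(\emptyset)=1$. Adding an atom cannot increase this volume. The Cauchy–Binet formula gives
$$1=\sum_B\operatorname{vol}(B)^2\prod_{i\in B}\mu_i\le\frac{d^d}{d!}\max_B\operatorname{vol}(B)^2\le e^d\max_B\operatorname{vol}(B)^2.$$
Any two bases are joined by at most $d$ single exchanges. Each exchange changes the volume by a factor in $[1/\chi,\chi]$. With $\theta=1/(e\chi^2)$, every basis, and hence every independent set, therefore has volume at least $\theta^{d/2}$.

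Choose an independent set $I$ minimizing $\operatorname{vol}(I)\theta^{-|I|}$, and let $G$ be its span. Comparison with the empty set gives $\theta^{d/2}\le\operatorname{vol}(I)\le\theta^{|I|}$, so $|I|\le d/2$. Extend $I$ to a basis $B$, and let $V$ be the span of the atoms of $B\setminus I$.

Let $h\in D\Sigma_s$. Write $h\equiv Du$ modulo $G$, where $J=\operatorname{supp}u$ has size at most $s$ and is independent modulo $G$. For $j\in J$, the choice of $I$ gives
$$\frac{\operatorname{vol}(I\cup J)}{\operatorname{vol}((I\cup J)\setminus\{j\})}\ge\frac{\operatorname{vol}(I\cup J)}{\operatorname{vol}(I)}\ge\theta^s.$$
The left side is the Euclidean distance from $d_j$ to the span of the other atoms of $I\cup J$. Hence
$$|h|\ge\theta^s\|u\|_\infty\ge s^{-1}\theta^s\operatorname{dist}(h,G).\tag{2.8}$$

Each coordinate functional of the basis $B$ is bounded by $\chi$ on the atoms, and vanishes on $G$ or on $V$. Thus
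$$\|D_B^{-1}h\|_\infty\le\chi\big(\operatorname{dist}(h,G)+\operatorname{dist}(h,V)\big).$$
Lemma 2.3(iii), applied to a basic $s$-sparse representation of $h$, gives $F_1(h)\le s^2\chi\|D_B^{-1}h\|_\infty$. Combining these bounds with (2.8) proves the lemma. □

**Lemma 2.7.** *For all $s$ and $\chi$ there is $c(s,\chi)>0$ such that every dictionary with $\chi(D)\le\chi$ has an $(s,\kappa)$-form with $\kappa=c(s,\chi)/\log_2 2d$.*

*Proof.* Apply Lemma 2.6 to $D$, then to its quotient by $V$, and so on, using Lemma 2.3(iv). This produces flats
$$\{0\}=V_0\subset V_1\subset\dots\subset V_L=\mathbb R^d,\qquad L\le\log_2 2d,$$
and normalized Euclidean seminorms $|\cdot|_0,\dots,|\cdot|_{L-1}$ on $\mathbb R^d$. For $h\in D\Sigma_s$, the numbers $r_t=\operatorname{dist}(h,V_t)$ satisfy
$$r_t\le K_0(|h|_t+r_{t+1})\qquad(0\le t<L).\tag{2.9}$$
Using (2.9) at every step would lose a power of $d$. We show that it is needed at most $s$ times.

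Let $h=Du$, where $u\ne0$ has independent support $J$ with $|J|\le s$. Let $E$ be the span of the atoms of $J$. We claim that
$$t\le t'\ \text{ and }\ E\cap V_t=E\cap V_{t'}\quad\Longrightarrow\quad r_t\le s\chi\,r_{t'}.\tag{2.10}$$
Write $h\equiv Du'$ modulo $V_{t'}$, with $u'$ supported on a subset of $J$ that is independent modulo $V_{t'}$. Lemma 2.3(ii) in the quotient gives $\|u'\|_1\le s\chi r_{t'}$. Moreover $h-Du'\in E\cap V_{t'}\subseteq V_t$, so $r_t\le\|u'\|_1$. This proves (2.10).

Let $t_1<\dots<t_p$ be the indices $t$ with $E\cap V_t\ne E\cap V_{t+1}$. Then $p\le s$ and $r_{t_p+1}=0$. Put $t_0=-1$ and $Z=\max_t|h|_t$. By (2.9) and (2.10),
$$r_{t_{i-1}+1}\le s\chi K_0\,(Z+r_{t_i+1})\qquad(1\le i\le p).$$
Therefore $F_1(h)=r_0\le s(s\chi K_0)^sZ$. Since $\|u\|_2\le\sqrt s\,\chi F_1(h)$, the normalized form $\|h\|_M^2=L^{-1}\sum_t|h|_t^2$ has the required property. □

The constants in Lemmas 2.5 and 2.7 are exponentially small in $s$ or smaller, whereas the tail in (2.2) is only polynomially small. So the triangle inequality does not extend these lower bounds to compressible vectors. One more application of (2.7) does: in the next lemma, the factor $\chi^2$ multiplying the tail bound does not depend on $s$ or $\kappa$.

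**Lemma 2.8.** *Suppose $0<q<1$, $\chi(D)\le\chi$, and $M$ is an $(s,\kappa)$-form. Then every basic vector $w$, of any support size, satisfies*
$$\|w\|_\infty\le\chi^2s^{1-1/q}\|w\|_q+C(s,\chi)\,\kappa^{-(s+1)/4}\|Dw\|_{M^\sharp}.$$

*Proof.* Assume $w\ne0$. Let $J$ index the $s$ nonzero entries of $w$ of largest modulus, or the whole support if that is smaller. Choose $i\in J$ with $|w_i|=\|w\|_\infty$. Let $\mathcal E'$ be the set of $a\in\mathcal E$ such that $\langle a,d_i\rangle\ne0$ and $\langle a,d_j\rangle=0$ for all $j\in J\setminus\{i\}$. By Lemma 2.3(i),
$$|\langle a,Dw\rangle|\ge\chi^{-1}\|w\|_\infty-\chi\|w_{J^c}\|_1\qquad(a\in\mathcal E').\tag{2.11}$$

Write $g_j=\langle g,d_j\rangle$. By (2.6), the total weight of the $a$ with $\langle a,d_j\rangle\ne0$ lies between $|g_j|/\chi$ and $\chi|g_j|$. Hence
$$\sum_{a\in\mathcal E'}\lambda_a(g)\ge\chi^{-1}|g_i|-\chi\sum_{j\in J\setminus\{i\}}|g_j|.$$
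The right side is at least $\sqrt\kappa/(2\chi)$ on the box
$$\sqrt\kappa\le g_i\le2\sqrt\kappa,\qquad|g_j|\le\frac{\sqrt\kappa}{2s\chi^2}\quad(j\in J\setminus\{i\}).$$
Since $\kappa\le1$, this box has volume at least $(\sqrt\kappa/(s\chi^2))^s$.

The covariance matrix of $(g_j)_{j\in J}$ has all eigenvalues at least $\kappa$. Its determinant is at most $1$ by Hadamard's inequality. Points of the box have squared length at most $5\kappa$, so the density there is at least $(2\pi)^{-s/2}e^{-5/2}$. Therefore
$$\Lambda:=\mathbb E\sum_{a\in\mathcal E'}\lambda_a(g)\ge c(s,\chi)\,\kappa^{(s+1)/2}.$$
By (2.7) and (2.11),
$$\|w\|_\infty\le\chi^2\|w_{J^c}\|_1+\chi^{3/2}\Lambda^{-1/2}\|Dw\|_{M^\sharp}.$$
Now apply (2.2). □

## 3 Main Results

A sparse representation of a signal need not be minimal, so the usual cone inequality for coefficient errors is not available. The first theorem replaces it by an inequality between signals, with constants independent of $d$ and $n$.

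**Theorem 3.1.** *Let $0<q<1$, $k\ge1$ and $\chi(D)\le\chi$. There is a constant $C_q\ge1$, depending only on $q$, such that the following holds with*
$$R=C_q\,(k^3\chi^4)^{1/(1-q)^2}.$$
*For every $x\in D\Sigma_k$, every $h\in\mathbb R^d$ and every minimal representation $w$ of $h$,*
$$F_q(h)\le6\big(F_q(x+h)-F_q(x)\big)+R\|w\|_\infty^q.\tag{3.1}$$

*Proof.* Let $x$ lie in the span of the atoms of $T$, where $|T|\le k$. Let $z$ be a minimal representation of $x+h$. Put
$$\Delta=F_q(x+h)-F_q(x),\qquad\omega=F_1(h),\qquad S=\operatorname{supp}z\setminus T,$$
and let $H=\{i\in S:|z_i|>2\chi\omega\}$. The set $S$ is independent by Lemma 2.3(v).

*Step 1. At most $k$ relations account for the entries in $H$.* Scan the indices of $T$, and then those of $S$ in order of nonincreasing $|z_i|$. Keep an index if its atom is not in the span of those already kept. Let $I$ be the set of kept indices, and let $S_0=S\setminus I$. Since $|S|\le|I|\le k+|S|-|S_0|$, we have $|S_0|\le k$.

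For each $j\in S_0$ there is $v^j\in\ker D$ with $v^j_j=1$ whose other nonzero entries lie on indices kept before $j$. By Definition 2.2, $\|v^j\|_\infty\le\chi$. By the scanning order,
$$i\in S\ \text{ and }\ v^j_i\ne0\quad\Longrightarrow\quad|z_i|\ge|z_j|.\tag{3.2}$$

The vector $z'=z-\sum_{j\in S_0}z_jv^j$ represents $x+h$ and is supported on $T\cup I$. The signal $x$ and the atoms of $T$ lie in the span of the atoms of $I\cap T$. So $h$ has a representation supported on $I$ that agrees with $z'$ on $S$. Lemma 2.3(ii) gives
$$\Big|z_i-\sum_{j\in S_0}z_jv^j_i\Big|\le\chi\omega\qquad(i\in S).$$
For $i\in S$ and $j\in S_0$, define
$$\rho_{ij}=\frac{|z_jv^j_i|}{\chi|z_i|}.$$
By (3.2), $0\le\rho_{ij}\le1$. For $i\in H$ we have $\sum_j\rho_{ij}\ge1/(2\chi)$, and the Cauchy–Schwarz inequality yields
$$\sum_{j\in S_0}\rho_{ij}^2\ge\frac1{4k\chi^2}\qquad(i\in H).\tag{3.3}$$

*Step 2. The set $H$ is small.* The binomial series gives
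$$(1+\rho)^q+(1-\rho)^q\le2-q(1-q)\rho^2\qquad(0\le\rho\le1).$$
Fix $j\in S_0$. Both vectors $z\pm(z_j/\chi)v^j$ represent $x+h$, so neither costs less than $z$. For either sign, the cost of a coordinate in $T$ increases by at most $|z_j|^q$. Adding the two comparisons, we obtain
$$0\le2k|z_j|^q-q(1-q)\sum_{i\in S}|z_i|^q\rho_{ij}^2.$$
By (3.2), this implies $\sum_{i\in S}\rho_{ij}^2\le2k/(q(1-q))$. Summing over $j\in S_0$ and using (3.3) gives $|H|\le8k^3\chi^2/(q(1-q))$. Thus $J=H\cup T$ satisfies
$$|J|\le P:=\frac{9k^3\chi^2}{q(1-q)}.$$

*Step 3. The remaining entries have small total cost.* Put $t=z_{J^c}$ and $W=\|t\|_q^q$. Then $\|t\|_\infty\le2\chi\omega$. The vector $x-Dz_J=Dt-h$ lies in the span of the atoms of $J$, so it equals $Du$ for some basic $u$ supported in $J$. Lemma 2.3(ii) gives $\|u\|_\infty\le\chi(\|t\|_1+\omega)$. By (2.3) with $b=P\chi$,
$$\|u\|_q^q\le P\chi\big(\|t\|_1^q+\omega^q\big)\le\tfrac12W+Q\omega^q,\qquad Q:=3(2P\chi^2)^{1/(1-q)}.$$
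Since $x=D(z_J+u)$, we have $F_q(x)\le F_q(x+h)-W+\|u\|_q^q$. It follows that $W\le2\Delta+2Q\omega^q$. Since $h=D(t-u)$ and $\omega\le\|w\|_1$,
$$F_q(h)\le W+\|u\|_q^q\le3\Delta+4Q\|w\|_1^q.$$
Finally, apply (2.3) to $w$ with $b=4Q$, and use $\|w\|_q^q=F_q(h)$. This gives (3.1) with $R=2(8Q)^{1/(1-q)}$, which has the stated form. □

Theorem 3.1 reduces recovery to a condition that involves only basic vectors.

**Theorem 3.2.** *In the setting of Theorem 3.1, put $\eta=(2R)^{-1/q}$. Suppose that $A$ satisfies, for some $\tau>0$,*
$$\|w\|_\infty\le\eta\|w\|_q+\tau\|ADw\|_2\qquad\text{for all basic }w.\tag{3.4}$$
*Then $A$ has the $D$-NSP$_q$ of order $k$. Moreover, let $x_0=Dz_0$ and $\|y-Ax_0\|_2\le\epsilon$. With $\alpha=\max_i\|Ad_i\|_2$, every solution $\hat z$ of (1.2) satisfies*
$$F_q(D\hat z-x_0)\le13\,\sigma_k(z_0)^q+2R\tau^q\big(2\epsilon+\alpha\sigma_k(z_0)\big)^q.\tag{3.5}$$

*Proof.* Let $w$ be a minimal representation of $h$. It is basic, so (3.4) gives
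$$R\|w\|_\infty^q\le\tfrac12F_q(h)+R\tau^q\|Ah\|_2^q.$$
Substituting this in (3.1), we obtain, for all $x\in D\Sigma_k$ and all $h$,
$$F_q(h)\le12\big(F_q(x+h)-F_q(x)\big)+2R\tau^q\|Ah\|_2^q.\tag{3.6}$$
For $h\in\ker A\setminus\{0\}$, this implies (2.4).

Now let $T$ index the $k$ largest entries of $z_0$ in modulus. Put $\sigma=\sigma_k(z_0)$, $x=D(z_0)_T$ and $h=D\hat z-x$. Every representation of $x_0$ is feasible for (1.2), so
$$F_q(x+h)\le\|\hat z\|_q^q\le F_q(x_0)\le F_q(x)+\sigma^q.$$
Also $\|Ah\|_2\le2\epsilon+\alpha\sigma$ and $F_q(D\hat z-x_0)\le F_q(h)+\sigma^q$. Thus (3.6) gives (3.5). □

We can now prove the main theorem.

**Theorem 3.3.** *Let $0<q<1$ and $k\ge1$, and let the atoms of $D$ span $N$ distinct lines. Assume one of the following.*

(a) *$\Gamma(D)$ is contained in a given finite set $\Gamma$. In this case put $K=1$, and let $C$ depend only on $q,k,\Gamma$.*

(b) *$\chi(D)\le\chi$. In this case put $K=(\log_2 2d)^{s+1}$, where $s=s(q,k,\chi)$ is given by (3.8), and let $C$ depend only on $q,k,\chi$.*

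*Then there is a matrix $A\in\mathbb R^{m\times d}$ with the $D$-NSP$_q$ of order $k$ such that*
$$m\le CK\log 2N\qquad\text{and}\qquad\max_i\|Ad_i\|_2\le2.$$
*Whenever $x_0=Dz_0$ and $\|y-Ax_0\|_2\le\epsilon$, every solution of (1.2) satisfies*
$$F_q(D\hat z-x_0)^{1/q}\le CK^{1/4}\big(\sigma_k(z_0)+\epsilon\big).\tag{3.7}$$

*Proof.* In case (a), put $\chi=\max_{\gamma\in\Gamma}|\gamma|$. Let $\eta$ be as in Theorem 3.2, and choose
$$s=\big\lceil(2\chi^2/\eta)^{q/(1-q)}\big\rceil.\tag{3.8}$$
Then $\chi^2s^{1-1/q}\le\eta/2$. Take an $(s,\kappa)$-form $M$ from Lemma 2.5 in case (a), and from Lemma 2.7 in case (b). By Lemma 2.8, there is $\tau$ with $1\le\tau\le CK^{1/4}$ such that
$$\|w\|_\infty\le\frac\eta2\|w\|_q+\tau\|Dw\|_{M^\sharp}\qquad\text{for all basic }w.\tag{3.9}$$

We use the Johnson–Lindenstrauss lemma [16] in the following form. Given $N$ unit vectors and $0<\delta<1$, there is a linear map $\Phi$ into $\mathbb R^m$, with $m=O(\delta^{-2}\log 2N)$, that changes their squared norms and pairwise inner products by at most $\delta$.

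The vectors $b_i=(M^\sharp)^{1/2}d_i$ have length at most $1$ and lie on at most $N$ lines. Apply the lemma to one unit vector on each line, with $\delta=(\eta/(2\tau))^2$, and put $A=\Phi(M^\sharp)^{1/2}$. Then $m\le CK\log 2N$, and
$$|\langle Ad_i,Ad_j\rangle-\langle b_i,b_j\rangle|\le\delta\qquad\text{for all }i,j.$$
In particular $\|Ad_i\|_2\le2$. Also, for every $w$,
$$\|Dw\|_{M^\sharp}\le\|ADw\|_2+\sqrt\delta\,\|w\|_1\le\|ADw\|_2+\frac\eta{2\tau}\|w\|_q.$$
Together with (3.9), this gives (3.4). Theorem 3.2 completes the proof. □

**Remark 3.4.** (a) By (2.1), the bound (3.7), multiplied by $\max_i\|d_i\|_2$, also bounds $\|D\hat z-x_0\|_2$.

(b) The matrix $A$ also has the strong null space property $D$-SNSP$_q$ of [21]. For $v\in\ker AD$ and $|T|\le k$, take $x=-Dv_T$ and $h=Dv$ in (3.6). This gives
$$\|v_{T^c}\|_q^q-F_q(Dv_T)\ge F_q(Dv)/12.$$
We do not use the equivalence of the two properties stated in [21, Theorem 3.4].

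The matrix in Theorem 3.3 is adapted to $D$, and the constants from our proof are not polynomial in $k$. For sparse totally unimodular dictionaries, ordinary RIP matrices work and the dependence on $k$ is polynomial.

**Theorem 3.5.** *Let $0<q<1$, and let $D$ be totally unimodular with at most $\nu$ nonzero entries per column. Let $R$ be as in Theorem 3.1 with $\chi=1$, and put*
$$s=\big\lceil(4\nu R)^{1/(1-q)}\big\rceil=O_q\big(\nu^{1/(1-q)}k^{3/(1-q)^3}\big).$$
*Assume $2s\le d$. Every matrix $A$ with restricted isometry constant $\delta_{2s}\le1/2$ has the $D$-NSP$_q$ of order $k$ and satisfies (3.5) with $\tau=2\sqrt s$.*

*In particular, there are absolute constants $c,C>0$ such that a matrix with $m\ge Cs\log(ed/s)$ rows and independent $\mathcal N(0,1/m)$ entries has these properties, for all such $D$ simultaneously, with probability at least $1-2e^{-cm}$.*

*Proof.* By [13, Theorem 6.13], the condition $\delta_{2s}\le1/2$ implies
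$$\|h_J\|_2\le s^{-1/2}\|h_{J^c}\|_1+2\|Ah\|_2\qquad(h\in\mathbb R^d,\ |J|\le s).$$
Together with (2.2), this gives $\|h\|_1\le2s^{1-1/q}\|h\|_q+2\sqrt s\,\|Ah\|_2$.

Let $w\ne0$ be basic and $h=Dw$. The columns in the support of $w$ contain a nonsingular square submatrix of full size, and its inverse has entries in $\{0,\pm1\}$. Hence $\|w\|_\infty\le\|h\|_1$. Moreover $\|h\|_q^q\le\nu\|w\|_q^q$. Thus
$$\|w\|_\infty\le2s^{1-1/q}\nu^{1/q}\|w\|_q+2\sqrt s\,\|ADw\|_2.$$
By the choice of $s$, the first coefficient is at most $(2R)^{-1/q}$, so Theorem 3.2 applies. The last statement follows from the RIP estimate for Gaussian matrices [13, Theorem 9.2]. □

The final theorem shows that the logarithm, the condition $q<1$, and the dependence on $\chi$ are all necessary. Its first part adapts the packing argument of [12]. By the incidence dictionary of a connected graph on $d+1$ vertices, we mean its oriented incidence matrix with one row deleted. This matrix is totally unimodular of rank $d$.

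**Theorem 3.6.**

(a) *Let $0<q\le1$ and $k\ge2$. Every dictionary with $\chi(D)\le\chi$ satisfies*
$$m_q(D,k)\ge\frac{q\log N}{\log(1+2\chi^q)}.$$

(b) *Suppose a connected graph has two distinct vertices at distance at most $k$ such that every vertex lies on a shortest path between them. Then its incidence dictionary satisfies $m_1(D,k)=d$.*

(c) *For every $0<q\le1$, $\chi\ge1$ and $d$, there is a dictionary with $\chi(D)=\chi$ and $m_q(D,1)\ge\min\{d,\lfloor\chi^q\rfloor\}$.*

*Proof.* In each part, let $A$ have $m$ rows and satisfy (2.4) for the relevant $q$ and $k$.

(a) On the range of $A$, define $\varphi(y)=\min\{\|z\|_q^q:ADz=y\}$. This function is symmetric, subadditive and homogeneous of degree $q$, and $\varphi(Ad_i)\le1$. By (2.4), $\varphi(Ax)=F_q(x)$ for $x\in D\Sigma_2$. For nonzero, nonparallel atoms, (2.1) and Lemma 2.3(ii) therefore give $\varphi(Ad_i-Ad_j)\ge\chi^{-q}$.

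Choose one nonzero atom on each of the $N$ lines. The sets $Ad_i+\{\varphi<\chi^{-q}/2\}$ are disjoint and lie in $\{\varphi<1+\chi^{-q}/2\}$. Comparing volumes in the range of $A$ gives $N\le(1+2\chi^q)^{m/q}$.

For (b) and (c) we use one observation. If $z$ is a minimal representation of $x\in D\Sigma_k$, then $A$ is injective on the span of the atoms in $\operatorname{supp}z$. Indeed, suppose $\operatorname{supp}v\subseteq\operatorname{supp}z$ and $ADv=0$. The function $\zeta\mapsto\|z+\zeta v\|_q^q$ is concave near $0$. So $F_q(x+\zeta Dv)\le F_q(x)$ for some $\zeta\ne0$, and (2.4) forces $Dv=0$.

(b) Let the two vertices be at distance $\ell\le k$. The signed indicators of the shortest paths from the first to the second all represent the same signal $x\in D\Sigma_k$. Graph distance from the first vertex, shifted to vanish at the deleted vertex, defines a functional bounded by $1$ on the atoms and of modulus $\ell$ at $x$. Hence $F_1(x)=\ell$.

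The average $z$ of these indicators is therefore a minimal representation of $x$. No cancellation occurs in the average, because all the paths move away from the first vertex. Thus $\operatorname{supp}z$ is a connected spanning subgraph, and its atoms span $\mathbb R^d$. By the observation, $A$ is injective.

(c) Let $r=\min\{d,\lfloor\chi^q\rfloor\}$, let $x=\chi^{-1}(e_1+\dots+e_r)$, and let $D=[I_d,\ x]$. Then $\chi(D)=\chi$ and $x\in D\Sigma_1$. The representation of $x$ with coefficient $\zeta$ on the last atom costs
$$|\zeta|^q+r\chi^{-q}|1-\zeta|^q\ge r\chi^{-q}\big(|\zeta|^q+|1-\zeta|^q\big)\ge r\chi^{-q}.$$
So $\zeta=0$ gives a minimal representation. By the observation, $A$ is injective on the span of $e_1,\dots,e_r$. □

**Corollary 3.7.** *Fix $0<q<1$, $k\ge2$ and $b\ge1$. There are $c,C>0$ such that every integer dictionary with maximal minors bounded in modulus by $b$ satisfies*
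$$c\log N\le m_q(D,k)\le C\log 2N.$$
*In particular, $m_q(D,k)$ has order $\log d$ for all totally unimodular dictionaries with $d\ge2$. For the incidence dictionary of the complete bipartite graph $K_{2,d-1}$, which is one of these, $m_1(D,k)=d$.*

*Proof.* The first statement follows from (2.5), Theorem 3.3(a) and Theorem 3.6(a). For totally unimodular matrices, $d\le N\le d(d+1)/2$ by Heller's theorem [15]. In $K_{2,d-1}$, every vertex lies on a path of length $2$ between the two vertices of the first part, so Theorem 3.6(b) applies. □

**Remark 3.8.** A separation also holds for growing sparsity. For the graph of the $r$-dimensional cube, $d=2^r-1$. Taking antipodal vertices in Theorem 3.6(b) gives $m_1(D,r)=2^r-1$. For each fixed $q<1$, Theorem 3.5 gives $m_q(D,r)\le r^{O_q(1)}$.

## 4 Conclusion

For fixed $0<q<1$ and fixed sparsity, bounded circuit imbalance is enough for $l_q$-synthesis to recover all sparse signals, exactly and stably, from polylogarithmically many measurements. This holds even when the dictionary is highly coherent and the coefficients cannot be identified. For integer dictionaries with bounded maximal minors and $k\ge2$, the optimal order is logarithmic. No such theorem holds for $l_1$-synthesis, even for graph incidence matrices.

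We leave two quantitative questions open. The first is whether the power of $\log d$ in Theorem 3.3(b) can be removed; it would suffice to remove the logarithm in Lemma 2.7. The second is whether the dependence on $k$ and $\chi$ can be made polynomial in general, as the dependence on $k$ is in Theorem 3.5.

## References

[1] P. Abdalla and C. Kümmerle, Dictionary-sparse recovery from heavy-tailed measurements, arXiv:2101.08298.

[2] K. Ball, An elementary introduction to modern convex geometry, in *Flavors of Geometry*, Cambridge University Press, 1997, pp. 1–58.

[3] E.J. Candès, Y.C. Eldar, D. Needell and P. Randall, Compressed sensing with coherent and redundant dictionaries, *Appl. Comput. Harmon. Anal.* 31 (2011) 59–73.

[4] E.J. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inform. Theory* 51 (2005) 4203–4215.

[5] P.G. Casazza, X. Chen and R.G. Lynch, Preserving injectivity under subgaussian mappings and its application to compressed sensing, *Appl. Comput. Harmon. Anal.* 49 (2020) 451–470.

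[6] X. Chen, C. Kümmerle and R. Wang, Sparse recovery for overcomplete frames: sensing matrices and recovery guarantees, arXiv:2408.16166.

[7] X. Chen, H. Wang and R. Wang, A null space analysis of the $l_1$-synthesis method in dictionary-based compressed sensing, *Appl. Comput. Harmon. Anal.* 37 (2014) 492–515.

[8] D. Dadush, S. Huiberts, B. Natura and L.A. Végh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix, in *Proc. 52nd ACM Symposium on Theory of Computing*, 2020.

[9] M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, Berlin, 1997.

[10] F. Ekbatani, B. Natura and L.A. Végh, Circuit imbalance measures and linear programming, in *Surveys in Combinatorics 2022*, Cambridge University Press, 2022.

[11] S. Foucart and M.-J. Lai, Sparsest solutions of underdetermined linear systems via $l_q$-minimization for $0<q\le1$, *Appl. Comput. Harmon. Anal.* 26 (2009) 395–407.

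[12] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, The Gelfand widths of $l_p$-balls for $0<p\le1$, *J. Complexity* 26 (2010) 629–640.

[13] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, New York, 2013.

[14] R. Giryes and M. Elad, Can we allow linear dependencies in the dictionary in the sparse synthesis framework?, arXiv:1303.5655.

[15] I. Heller, On linear systems with integral valued solutions, *Pacific J. Math.* 7 (1957) 1351–1364.

[16] W.B. Johnson and J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, *Contemp. Math.* 26 (1984) 189–206.

[17] S. Li and J. Lin, Compressed sensing with coherent tight frames via $l_q$-minimization for $0<q\le1$, arXiv:1105.3299.

[18] M. März, C. Boyer, J. Kahn and P. Weiss, Sampling rates for $\ell^1$-synthesis, arXiv:2004.07175.

[19] H. Rauhut, K. Schnass and P. Vandergheynst, Compressed sensing and redundant dictionaries, *IEEE Trans. Inform. Theory* 54 (2008) 2210–2219.

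[20] R.T. Rockafellar, The elementary vectors of a subspace of $R^N$, in *Combinatorial Mathematics and Its Applications*, University of North Carolina Press, 1969, pp. 104–127.

[21] F. Wu and P. Zhong, Null space property for compressed sensing with frames via $l_q(0<q\le1)$ synthesis, *Pacific J. Optim.* 19 (2023) 569–578.

[22] M. Zhao, M.D. Kaba, R. Vidal, D.P. Robinson and E. Mallada, Sparse recovery over graph incidence matrices, arXiv:1803.09631.
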